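# Local PASS: optimal approximate sufficient statistics for Bayesian logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming and distributed Bayesian methods replace a data set by a summary and compute the posterior from that summary. We determine how large the summary must be for logistic regression, up to logarithmic factors, in every fixed dimension. Consider $N$ arbitrary data points with covariates in the unit ball of $\mathbb R^d$, $d\ge2$, a Gaussian prior, and a posterior mode of norm at most $R$. The optimal size is $\min\{R^{d-1},R^{d/2-1}N^{1/2},N\}$ bits for one-pass or mergeable summaries. It is $\min\{R^{d-1},R^{d/2}N^{1/2-1/d},N\}$ bits for sums of per-datum statistics. The upper bounds come from a deterministic construction, *local PASS*, which reaches total variation error $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$. The lower bounds hold even for randomized algorithms asked for a single approximate posterior draw. With a fixed prior and no assumption on the mode, the optimal one-pass size is polylogarithmic for $d=1$, $N^{1/2}$ for $d=2$, and $N^{3/4}$ for $d=3$. From $d=4$ on, no summary is substantially smaller than the data.

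## 1 Introduction

When data arrive in a stream, or sit at sites that communicate once, a Bayesian analysis has to work from a summary. In an exponential family, the sufficient statistics have fixed dimension and lose nothing. Logistic regression has no such statistics, so a practitioner must settle for approximate ones and would like to know how large they have to be. We answer this question for arbitrary data in every fixed dimension.

**Summaries for Bayesian inference.** Huggins, Adams and Broderick [13] asked for a method that returns a posterior, runs on streaming and distributed data, has error guarantees, and can be made arbitrarily accurate. They pointed out that streaming variational Bayes [5] and consensus Monte Carlo [24] lack such guarantees, and that the errors of coresets [14] accumulate under merging. Their method, PASS-GLM, replaces the log-likelihood of a datum by a polynomial on $[-R,R]$. The monomials of the data then become *polynomial approximate sufficient statistics* (PASS). The degree grows linearly with $R$, so there are about $R^d$ statistics, and on arbitrary data $R$ can be of order $\sqrt N$. Their work leaves open whether this cost is due to the method or to the problem.

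Later work does not settle the question. Posterior approximations based on local expansions are available when the labels follow the model [18] or the sites are homogeneous [22]. Discrepancy gives small coresets when the parameter norm is small [16]. On the negative side, exact continuous summaries need $N$ coordinates even in one dimension [15], where we find that approximate summaries are tiny. Munteanu et al. [23] prove a near-linear space bound for multiplicative approximation of the unregularized loss. There are further bounds for approximating logistic [10] and hinge [3, 19] losses. These results do not transfer directly to a posterior. The prior excludes very large parameters, parameters that fit badly have no mass, and the accuracy required depends on the width of the posterior.

**Our contributions.** We prove matching upper and lower bounds as functions of $N$ and $R$. We treat both additive summaries, such as PASS-GLM, and arbitrary one-pass summaries. For a fixed Gaussian prior and no assumption on the mode, the sizes are as follows, up to logarithmic factors.

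| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Monomials used by PASS-GLM | $N^{1/2}$ | $N$ | $N^{3/2}$ | $N^{d/2}$ |
| Optimal additive summary | $1$ | $N^{1/2}$ | $N^{11/12}$ | $N$ |
| Optimal mergeable or one-pass summary | $1$ | $N^{1/2}$ | $N^{3/4}$ | $N$ |

Thus, with four covariates, every one-pass method that compresses the data by more than a logarithmic factor fails on some data set. When compression is possible, insisting on additivity can cost a polynomial factor.

Several tools come from elsewhere. Our geometric counting is a version of the approximation of convex bodies by polytopes [6, 11], which also underlies streaming algorithms for extent problems [2, 8]. We prove it with Minty's parametrization [21]. Low-rank expansions on parabolically scaled regions appear in fast integral transforms [7], and Chen et al. [9] combine moments, stored points and space partitions to compress attention. We recover small sets from power sums as in [12]. The lower bound uses the Fourier method of discrepancy theory [4], points in convex position as in [23], and the idea behind augmented indexing [20].

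Section 2 defines the problem and Section 3 describes local PASS. Section 4.1 states the upper bounds and Section 4.2 the lower bounds. The proofs are in the appendices.

## 2 Background

**Logistic regression.** A datum with covariate $x_n\in\mathbb R^d$ and label $y_n\in\{\pm1\}$ enters the likelihood through $z_n=y_nx_n$. We assume $|z_n|\le1$, where $|\cdot|$ is the Euclidean norm, and call $z_n\cdot\theta$ the *margin*. Let $\ell(s)=\log(1+e^{-s})$. For data $\mathcal D=(z_1,\dots,z_N)$ with $N\ge2$, and the prior $\pi_0=\mathcal N(0,\sigma_0^2I)$, put
$$L(\theta)=\sum_{n=1}^N\ell(z_n\cdot\theta),\qquad V(\theta)=L(\theta)+\frac{|\theta|^2}{2\sigma_0^2},\qquad \pi_{\mathcal D}(d\theta)\propto e^{-V(\theta)}d\theta .$$
Let $\theta_{\rm MAP}$ minimize $V$. We say that $\mathcal D$ *has radius $R$* if $|\theta_{\rm MAP}|\le R$. This condition concerns the complete data set only, not its parts. Since $V(\theta_{\rm MAP})\le V(0)\le N$, every data set has radius $\sigma_0\sqrt{2N}$. We assume throughout that
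$$1\le\sigma_0\le R\le\sigma_0\sqrt{2N}.$$

**Computation and summaries.** We consider three kinds of $S$-bit summary, each more general than the one before. All of them may depend on $N$, $R$ and $\sigma_0$.

1. An *additive* summary is $\sum_nt(z_n)$, where $t$ takes values in an abelian group of order at most $2^S$. A vector of fixed-point sums is an example.
2. A *mergeable* summary [1] is built from summaries of single points by pairwise merges along an arbitrary tree. Every intermediate summary has at most $S$ bits.
3. A *one-pass* summary is the state of an algorithm that reads the points in the given order and keeps at most $S$ bits between points.

The output is computed from the final summary. We count stored bits, take $S\ge1$, and do not restrict computation. Randomized summaries have free access to shared random bits.

The letters $c$ and $C$ denote positive constants that depend only on $d$. The notation $\tilde O$ hides a factor $C\log^C(NR/\varepsilon)$.

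## 3 Local PASS

Fix a cutoff $m$ that is at least logarithmic in $N/\varepsilon$. At a parameter $\theta$, points with margin above $m$ have negligible loss. Points with margin below $-m$ are called *deep* at $\theta$. Wherever the posterior has appreciable mass, $L(\theta)=\tilde O(N)$, so there are only $\tilde O(N/m)$ deep points. For the remaining points a polynomial of degree $\tilde O(m)$ is accurate, however large $|\theta|$ is.

The difficulty is that $\theta$ is unknown while the data are being summarized. Appendix A therefore constructs a fixed family of thin regions of the data space, called *cells*. For each $\theta$ in a ball $\Theta$ of radius $\tilde O(R)$, a subfamily $\mathcal C(\theta)$ of disjoint cells covers the points with $|z\cdot\theta|\le m$. Each cell $\Gamma$ has a vector $t_\Gamma(z)$ of $\tilde O(m^{d-1})$ statistics, which vanishes outside $\Gamma$. Inside $\Gamma$, the statistics are rounded polynomials in $|z|$ and $z/|z|$. There are coefficient vectors $\eta_\Gamma(\theta)$ such that
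$$\Big|\ell(z\cdot\theta)-\sum_{\Gamma\in\mathcal C(\theta)}t_\Gamma(z)\cdot\eta_\Gamma(\theta)\Big|\le\frac\varepsilon N\qquad\text{whenever }z\cdot\theta\ge-m.\tag{1}$$

We keep a multiset $E$ of points explicitly and represent the other points by sums $T_\Gamma$ of their statistics. The approximate loss is
$$\tilde L(\theta)=\sum_{z\in E}\ell(z\cdot\theta)+\sum_{\Gamma\in\mathcal C(\theta)}T_\Gamma\cdot\eta_\Gamma(\theta).\tag{2}$$

**The mergeable summary.** Adding data only increases the loss. A parameter whose loss already exceeds a threshold $\Lambda=\tilde O(N)$ can therefore be discarded permanently, together with the statistics that only discarded parameters use. A single point $z$ has the summary $(n,E,T)=(1,\{z\},0)$. Put $\Lambda_n=\Lambda+4(N+1-n)$.

> **Algorithm 1: merging local PASS summaries**
>
> **Require:** summaries $(n_1,E_1,T^1)$ and $(n_2,E_2,T^2)$
> 1. Set $n=n_1+n_2$, $E=E_1\uplus E_2$ and $T=T^1+T^2$.
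> 2. Using (2), set $K=\{\theta\in\Theta:\tilde L(\beta\theta)\le\Lambda_n+1\text{ for all }\beta\in[0,1]\}$.
> 3. For each $z\in E$ that is deep at no $\theta\in K$, remove $z$ from $E$ and add $t_\Gamma(z)$ to every $T_\Gamma$.
> 4. Set $T_\Gamma=0$ for each $\Gamma\notin\bigcup_{\theta\in K}\mathcal C(\theta)$.
> 5. Return $n$, $E$ and the nonzero entries of $T$.

Each datum contributes the error in (1) once, whatever the merge tree. A convexity argument shows that only $\tilde O((R/m)^{d/2-1})$ cells survive when $m\le R$.

**The additive summary.** An additive summary cannot discard anything. Instead, we arrange the cells along the boundaries of spherical caps and add together the statistics of well-separated cells on the same boundary. If $\theta$ uses one of these cells, curvature forces all points in the others to be deep at $\theta$. We recover the deep points from power sums and subtract their contribution. This takes $\tilde O((R/m)^{d/2})$ groups of statistics.

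**Choosing the cutoff.** In the two constructions, the cost per surviving cell or per group is $\tilde O(m^{d-1}+N/m)$. The first term pays for polynomial statistics and the second for deep points. They balance at $m=N^{1/d}$. When $R<N^{1/d}$, we instead take $m$ of order $R$, and no point is deep.

## 4 Theoretical Results

For $d\ge2$, define
$$S_{\rm mer}=\min\{R^{d-1},\,R^{d/2-1}N^{1/2},\,N\},\qquad S_{\rm add}=\min\{R^{d-1},\,R^{d/2}N^{1/2-1/d},\,N\}.$$
For $d=1$, set both equal to $1$.

### 4.1 Posterior approximation

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$. There are a deterministic mergeable summary of $\tilde O(S_{\rm mer})$ bits and a deterministic additive summary of $\tilde O(S_{\rm add})$ bits with the following property. For every data set of radius $R$, the summary determines a distribution $\tilde\pi$ with $d_{\rm TV}(\tilde\pi,\pi_{\mathcal D})\le\varepsilon$.*

The theorem needs no generative model and no lower bound on the Hessian of the likelihood. Its error is measured in total variation, so it stays informative as the posterior contracts. The proof is in Appendix C.

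### 4.2 Lower bounds

A randomized algorithm *samples the posterior* if, for every data set of radius $R$, it outputs one point whose law is within total variation $1/3$ of $\pi_{\mathcal D}$. This is a weak requirement. For example, it is met by drawing from any approximation that has error at most $1/10$ with probability at least $9/10$.

**Theorem 4.2.** *A one-pass summary that samples the posterior has at least $c\,S_{\rm mer}/\log(NR)$ bits. An additive summary that samples the posterior has at least $c\,S_{\rm add}/\log(NR)$ bits.*

The proof, in Appendix D, encodes $m^{d-1}$ bits in a grid of data points. Later data can steer the posterior to any parameter at which the grid has loss $O(N)$, which allows $m^d\approx N$. Changing the bits changes the score by about $m^{d/2-1}$, which is also its posterior standard deviation. Repeating each point a constant number of times makes the change detectable. Many grids fit along a paraboloid without interfering. Against additive summaries, we can also stack paraboloids.

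Taking $R=\sigma_0\sqrt{2N}$ removes the assumption on the mode.

**Corollary 4.3.** *Fix $\sigma_0\ge1$ and allow all data sets with covariates in the unit ball. Up to logarithmic factors, the optimal one-pass size is $1$ for $d=1$ and $N^{\min\{d/4,1\}}$ for $d\ge2$. The optimal additive size is the same, except that it is $N^{11/12}$ for $d=3$. For $d\ge4$, sampling the posterior in one pass requires $\Omega(N/\log N)$ bits.*

There are three regimes for $d\ge3$. When $R\le N^{1/d}$, additive polynomial statistics are optimal among all one-pass summaries. When $N^{1/d}<R<N^{1/(d-2)}$, mergeable summaries have a strictly better exponent than additive ones. When $R\ge N^{1/(d-2)}$, storing the data is optimal up to logarithmic factors.

**Remark 4.4.** The cost of additivity can be quadratic. For $d=2$, a diffuse prior with $\sigma_0=\sqrt N$, and no assumption on the mode, $S_{\rm mer}=\sqrt N$ while $S_{\rm add}=N$.

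## 5 Discussion

We have determined the size of approximate sufficient statistics for Bayesian logistic regression on arbitrary data in fixed dimension. In particular, from four dimensions on, some restriction like the radius condition of PASS-GLM is necessary for any one-pass method that substantially compresses the data.

The results have limits. The constants and logarithmic factors grow quickly with $d$, and we have not optimized running time. The hard data sets are heterogeneous and misspecified, so they do not contradict guarantees for data drawn from the model. A natural next step is probit regression, where misclassified points contribute curvature and the balance in Section 3 changes.

## A General Derivation of Local PASS

**Parameters.** Put
$$\delta=\varepsilon/N,\qquad \bar R=R+\sigma_0\big(\sqrt d+\sqrt{2\log(1/\varepsilon)}\big),\qquad\Theta=\{|\theta|\le\bar R\}.$$
Let $m$ be a power of two with $e^{-m}\le\delta$. Fix a $(\delta/\bar R)$-net $\mathcal Z$ of the unit ball with at most $(C\bar R/\delta)^d$ points, all of norm between $c\delta/\bar R$ and $1$. We round every datum to $\mathcal Z$, which changes $L$ by at most $\varepsilon$ on $\Theta$. In (1) and in Appendices A–C, points $z$ belong to $\mathcal Z$, and $L$ is the loss of the rounded data.

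**Shells and scales.** For $\zeta\in\{1,\frac12,\frac14,\dots\}$, the *shell* $\zeta$ consists of the points with $\zeta/2<|z|\le\zeta$. For $\theta\in\Theta$, let $r$ be the least power of two with $r\ge\max\{1,|\theta|\}$. The *scale* of $(\zeta,\theta)$ is $h=m/(\zeta r)$. It is a power of two and is at least $m/(2\bar R)$. There are $\tilde O(1)$ nonempty shells and scales.

Write $u=z/|z|$ and $v=\theta/|\theta|$ for directions. If $h\ge1$, all margins in the shell lie in $[-m,m]$. If $h<1$, then $|\theta|>r/2$, and points of the shell satisfy
$$z\cdot\theta=|z||\theta|\,(u\cdot v),\qquad \frac m{4h}\le|z||\theta|\le\frac mh.\tag{A.1}$$

**Patches, caps, cells and zones.** Fix a scale $h<1$.

- Tile $\mathbb R^d$ by half-open cubes of side $\sqrt{h/d}$. A *patch* $P$ is a nonempty intersection of a cube with the unit sphere. It has diameter at most $\sqrt h$, and we fix a point $u_P\in P$. There are $O(h^{-(d-1)/2})$ patches.
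- Color the cubes by their integer coordinates modulo $\lceil6\sqrt d\rceil+1$. Distinct patches of the same color are at distance at least $6\sqrt h$.
- A *cap* is a set $\{u:p\cdot u\ge\lambda\}$ of unit vectors, where
$$p\in\sqrt{h/d}\,\mathbb Z^d,\quad \big||p|^2-2\big|\le13\sqrt h,\qquad \lambda\in\tfrac h4\mathbb Z,\quad|\lambda-1|\le6\sqrt h .$$
There are $O(h^{-(d-1)/2}\cdot h^{-1/2})=O(h^{-d/2})$ caps.
- The *cell* with label $(\zeta,h,P,p,\lambda)$ consists of the points of shell $\zeta$ with $u\in P$ and $0\le p\cdot u-\lambda\le10h$. Each whole shell is also a cell. Cells are distinguished by their labels.
- A *zone* consists of the points of one shell whose directions lie in one patch, or in one cap.

**Lemma A.1.** *Let $u_0,v$ be unit vectors with $|u_0\cdot v|\le5\sqrt h$, and let $|\mu|\le5\sqrt h$. There is a cap with $|p-(u_0-v)|\le\sqrt h/2$ such that, for every unit vector $u$ and $\Delta=|u-u_0|$,*
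$$-\tfrac12\Delta\sqrt h\;\le\;(p\cdot u-\lambda)-\big(\mu-u\cdot v-\tfrac12\Delta^2\big)\;\le\;\tfrac12\Delta\sqrt h+\tfrac14h.\tag{A.2}$$
*In particular, $p\cdot u-\lambda\le\mu-u\cdot v+3h/8$.*

*Proof.* Let $p=u_0-v+e$ be a nearest lattice point to $u_0-v$, so that $|e|\le\sqrt h/2$. Round $1-\mu+e\cdot u_0$ down to a multiple $\lambda$ of $h/4$. The pair $(p,\lambda)$ satisfies the constraints on a cap. Now (A.2) follows from
$$p\cdot u=1-\tfrac12\Delta^2-u\cdot v+e\cdot u_0+e\cdot(u-u_0).$$
The last claim uses $\Delta\sqrt h-\Delta^2\le h/4$. ∎

We define $\mathcal C(\theta)$ shell by shell. If the scale is $h\ge1$, include the whole shell. Otherwise, consider each patch $P$ that meets $\{u:|u\cdot v|\le4h\}$. It has $|u_P\cdot v|\le5\sqrt h$. Apply Lemma A.1 with $u_0=u_P$ and $\mu=5h$, and include the cell $(\zeta,h,P,p,\lambda)$.

**Lemma A.2.** *Let $\theta\in\Theta$.*

*(a) The cells of $\mathcal C(\theta)$ are disjoint and cover $\{z:|z\cdot\theta|\le m\}$. On each of them, $|\zeta\,u\cdot\theta|\le6m$. On those of scale $h<1$, also $|u\cdot v|\le6h$.*

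*(b) Suppose that $(\zeta,h,P,p,\lambda)\in\mathcal C(\theta)$ and that $P'\ne P$ has the same color as $P$. Then every point of the cell $(\zeta,h,P',p,\lambda)$ is deep at $\theta$.*

*(c) Every point that is deep at $\theta$ lies in a zone in which all margins are at most $-m/8$.*

*Proof.* (a) Distinct shells are disjoint, and so are distinct patches. The case $h\ge1$ is immediate. For $h<1$ and $u\in P$, Lemma A.1 gives
$$4h-u\cdot v\le p\cdot u-\lambda\le6h-u\cdot v .$$
So the cell contains the points of the shell with $u\in P$ and $|u\cdot v|\le4h$, and all its points have $|u\cdot v|\le6h$. Apply (A.1) and $\zeta|\theta|\le m/h$.

(b) Suppose that $u$ is in the cap and that $z$ is not deep. Then $u\cdot v\ge-4h$, and (A.2) gives $\Delta^2-\Delta\sqrt h\le18.5h$. Hence $|u-u_P|<5\sqrt h$, and $u\notin P'$.

(c) Let $u_0$ be the direction of a deep point. Its scale satisfies $h<1$, and $u_0\cdot v<-h$. If $u_0\cdot v\le-2\sqrt h$, take the patch containing $u_0$. Otherwise take the cap of Lemma A.1 with $\mu=u_0\cdot v$, which contains $u_0$. In either case $u\cdot v\le-h/2$ throughout the chosen set. By (A.1), the margins in the corresponding zone are at most $-m/8$. ∎

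The next lemma bounds the number of ways in which data and surviving parameters can nearly touch.

**Lemma A.3.** *Let $0<h\le1$. Let $\mathcal P$ be a set of pairs of unit vectors such that $u\cdot v\le6h$ and $u\cdot v'\ge-6h$ for all $(u,v),(u',v')\in\mathcal P$. Then $\mathcal P$ is covered by at most $Ch^{1-d/2}$ balls in $\mathbb R^{2d}$ of radius $\sqrt h$ with centers in $\mathcal P$.*

*Proof.* Let $\mathcal P_0\subseteq\mathcal P$ be a maximal $20\sqrt h$-separated set. Let $I\subset[1,2]$ be $20\sqrt h$-separated with $|I|\ge1/(20\sqrt h)$. For distinct elements $(u,v,\alpha,\beta)$ and $(u',v',\alpha',\beta')$ of $\mathcal P_0\times I^2$, put $a=\alpha u-\alpha'u'$ and $b=\beta v-\beta'v'$.

We have $|a|^2=(\alpha-\alpha')^2+\alpha\alpha'|u-u'|^2$, and similarly for $b$, so $|a|^2+|b|^2\ge400h$. The hypotheses give $a\cdot b\le96h$. Hence $|a-b|^2\ge208h$.

The points $\alpha u-\beta v$ are therefore $\sqrt h$-separated, and they lie in the ball of radius $4$ in $\mathbb R^d$. Comparing volumes gives $|\mathcal P_0||I|^2\le Ch^{-d/2}$, so $|\mathcal P_0|\le Ch^{1-d/2}$. A maximal $\sqrt h$-separated subset of $\mathcal P$ has at most $C|\mathcal P_0|$ elements and supplies the centers. ∎

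## B Chebyshev Approximation Results

The loss needs high degree in the direction of $z$ but only logarithmic degree in its norm. This saves one power of $m$.

**Lemma B.1.** *There is a polynomial $F(\rho,s)$ of degree $O(\log(m/\delta))$ in $\rho$ and $O(m\log(m/\delta))$ in $s$ such that $|\ell(\rho s)-F(\rho,s)|\le\delta/2$ for $\rho\in[\frac12,1]$ and $|s|\le6m$.*

*Proof.* On the star-shaped region $W=\{w\in\mathbb C:|\operatorname{Im}w|\le1+|\operatorname{Re}w|\}$, the function $\ell'(w)=-1/(1+e^w)$ is analytic and bounded. So $\ell$ extends to $W$ with $|\ell(w)|\le C(1+|w|)$.

Let $\rho$ range over a fixed filled ellipse with foci $\frac12$ and $1$, contained in $\{|\arg\rho|\le\pi/4,\ |\rho|\le2\}$. Let $s$ range over the filled ellipse with foci $\pm6m$ and semi-minor axis $\frac14$. Then $\rho s$ is within $\frac12$ of $\rho\operatorname{Re}s$, so $\rho s\in W$.

A function analytic and bounded by $B$ on a Bernstein ellipse with parameter $\varrho$ has $k$-th Chebyshev coefficient at most $2B\varrho^{-k}$ in absolute value. Applying this in each variable bounds the $(j,k)$ coefficient of $\ell(\rho s)$ by $Cm(1+c)^{-j}(1+c/m)^{-k}$. Truncate the double series. ∎

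**Corollary B.2.** *There are vectors $t_\Gamma(z)$ and $\eta_\Gamma(\theta)$, of common length $D=O(m^{d-1}\log^d(m/\delta))$, that satisfy (1). The entries of $t_\Gamma$ lie in $[-1,1]$ and are multiples of $\delta/(16mD)$.*

*Proof.* Polynomials of degree at most $k$, restricted to the unit sphere, form a space of dimension $O(k^{d-1})$. So the functions $z\mapsto F(|z|/\zeta,\zeta\,u\cdot\theta)$, for all $\theta$, lie in one space of dimension at most $D$. Restrict this space to $\Gamma$ and give it the supremum norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals also have norm one.

Let $t_\Gamma$ consist of these basis functions, rounded toward zero to the stated precision, padded with zeros, and set to zero outside $\Gamma$. For $\Gamma\in\mathcal C(\theta)$, let $\eta_\Gamma(\theta)$ be the coordinates of the function above. By Lemmas A.2(a) and B.1, that function is within $\delta/2$ of $\ell(z\cdot\theta)$ on $\Gamma$ and is bounded by $8m$. Its coordinates are thus at most $8m$ in absolute value, and rounding adds an error of at most $\delta/2$.

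This proves (1) when $z$ lies in a cell of $\mathcal C(\theta)$. Any other point that is not deep has margin above $m$, and hence loss at most $e^{-m}\le\delta$. ∎

## C Approximation Theorems and Proofs

Set $\Lambda=2N+C\log(R/\varepsilon)$, with $C$ large.

**Lemma C.1.** *Suppose the original data have radius $R$. Let $\{\theta\in\Theta:L(\theta)\le\Lambda\}\subseteq K\subseteq\Theta$, and suppose $|\tilde L-L|\le\varepsilon$ on $K$. Then $\tilde\pi\propto\mathbf 1_Ke^{-\tilde L}\pi_0$ satisfies $d_{\rm TV}(\tilde\pi,\pi_{\mathcal D})\le C\varepsilon$.*

*Proof.* For the original posterior, integration by parts gives
$$\mathbb E\big[(\theta-\theta_{\rm MAP})\cdot\nabla V(\theta)\big]=d.\tag{C.1}$$
Since $\nabla^2V\succeq\sigma_0^{-2}I$, it follows that $\mathbb E|\theta-\theta_{\rm MAP}|^2\le d\sigma_0^2$. Under the same Hessian bound, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/(2\sigma_0^2)}$ [17]. Hence $\pi_{\mathcal D}(\Theta^c)\le\varepsilon$.

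The loss is at most $2N$ on the unit ball, so the marginal likelihood is at least $c\sigma_0^{-d}e^{-2N}$. On $\Theta\setminus K$ the original loss exceeds $\Lambda-1$. That set therefore has posterior mass at most $C\sigma_0^de^{2N-\Lambda}\le\varepsilon$. On $K$, the two unnormalized densities agree within a factor $e^{2\varepsilon}$. ∎

Call $(E,T)$ *valid at $\theta$* if no data point outside $E$ is deep at $\theta$, and
$$T_\Gamma=\sum_{z\in\mathcal D\setminus E}t_\Gamma(z)\qquad\text{for all }\Gamma\in\mathcal C(\theta).$$
By (1), validity implies $|\tilde L(\theta)-L(\theta)|\le\varepsilon$. In the next two theorems, $d\ge2$ and $\log m=\tilde O(1)$.

**Theorem C.2.** *Every summary produced by Algorithm 1 has*
$$\tilde O\big((1+R/m)^{d/2-1}(m^{d-1}+N/m+1)\big)$$
*bits. The final summary determines $K$ and $\tilde L$ as in Lemma C.1.*

*Proof.* **Accuracy.** We show by induction that the summary of $n$ points is valid at every $\theta\in\Theta$ where their loss is at most $\Lambda_n$. This holds for one point. Losses are nonnegative and $n_1,n_2\le n-1$. So after step 1, the summary is valid on $\{L\le\Lambda_{n-1}\}$, where $L$ is now the loss of the $n$ merged points. We claim that, within $\Theta$,
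$$\{L\le\Lambda_n\}\subseteq K\subseteq\{L\le\Lambda_{n-1}\}.\tag{C.2}$$
The first inclusion holds because $L$ is convex and $L(0)\le\Lambda$. For the second, suppose that $L(\theta)>\Lambda_{n-1}=\Lambda_n+4$. Then $L(\beta\theta)=\Lambda_n+4$ for some $\beta\in[0,1]$. The summary is valid there, so $\tilde L(\beta\theta)\ge\Lambda_n+3$ and $\theta\notin K$.

Steps 3 and 4 preserve validity on $K$, which completes the induction. Applying step 2 to the final summary with $n=N+1$ gives the set required by Lemma C.1.

**Number of cells.** There are $\tilde O(1)$ whole-shell cells. Fix a shell $\zeta$ and a scale $h<1$. A retained nonzero cell belongs to some $\mathcal C(\theta)$ with $\theta\in K$. By validity, it contains a data point $z$ outside $E$. Assign to the cell the pair of directions $(u,v)$ of $z$ and $\theta$.

These pairs satisfy $u\cdot v\le6h$ by Lemma A.2(a). They satisfy $u\cdot v'\ge-4h$ by validity and (A.1). Cover them using Lemma A.3, and consider a cell $(\zeta,h,P,p,\lambda)$ whose pair lies in the ball centered at $(u_*,v_*)$.

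The patch $P$ is within $\sqrt h$ of $u_*$, and $p$ is within $C\sqrt h$ of $u_*-v_*$. So there are $O(1)$ choices of $(P,p)$. The identity
$$u\cdot v_*+u_*\cdot v=u\cdot v+u_*\cdot v_*-(u-u_*)\cdot(v-v_*)\tag{C.3}$$
shows that $|u\cdot v_*|\le Ch$, since both terms on the left are at least $-4h$. Consequently
$$p\cdot(u-u_*)=(u_*-v_*)\cdot(u-u_*)+O(h)=O(h).$$
Since $0\le p\cdot u-\lambda\le10h$, we get $\lambda=p\cdot u_*+O(h)$, which leaves $O(1)$ choices of $\lambda$. Thus $O(h^{1-d/2})$ cells are retained for this shell and scale.

**Number of explicit points.** Again fix $\zeta$ and $h<1$. Let $K_h$ be the closure of the set of $\theta\in K$ for which $(\zeta,\theta)$ has scale $h$. Consider the data points of the shell that are deep at some such $\theta$. For each, choose a direction $v$ of an element of $K_h$ that minimizes $u\cdot v$. Then $u\cdot v<-h$.

Group these points by the power of two $h'\in[h,1)$ for which $-2h'\le u\cdot v<-h'$. Lemma A.3 applies to each group with $h'$ in place of $h$. In a ball centered at $(u_*,v_*)$, minimality gives $u_*\cdot v_*\le u_*\cdot v$. So (C.3) yields $u\cdot v_*\le-h'/2$.

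All points assigned to that ball thus have margin at most $-m/8$ at one element of $K_h$. The loss there is at most $\Lambda_0=\tilde O(N)$, by (C.2) and continuity. Since $\ell(s)\ge-s$, the ball accounts for $\tilde O(N/m)$ points.

Finally, sum over the shells and scales, using $h'\ge h\ge m/(2\bar R)$. A point or a cell label takes $\tilde O(1)$ bits, and a vector $T_\Gamma$ takes $\tilde O(m^{d-1})$ bits. ∎

**Theorem C.3.** *There is an additive summary of*
$$\tilde O\big((1+R/m)^{d/2}(m^{d-1}+N/m+1)\big)$$
*bits that determines $K$ and $\tilde L$ as in Lemma C.1.*

*Proof.* Put $k=\lceil8\Lambda/m\rceil$. Identify $\mathcal Z$ with a subset of a prime field whose order exceeds $k$ and has logarithm $\tilde O(1)$. Store the following sums over the data:

1. for each zone, the number of its points and their first $k$ power sums in the field;
2. for each whole shell $\Gamma$, the sum of $t_\Gamma(z)$;
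3. for each $(\zeta,h,p,\lambda)$ and each color, the sum of $\sum_Pt_{(\zeta,h,P,p,\lambda)}(z)$, where $P$ runs over the patches of that color.

Each sum is a field element or a bounded fixed-point number. The size bound follows from the counts of patches and caps.

Call a zone *light* if it contains at most $k$ data points. By Newton's identities, the count and power sums of a light zone determine its points with their multiplicities. Let $E$ consist of all data points in light zones, and subtract their contributions from the sums in items 2 and 3.

Let $K$ be the set of $\theta\in\Theta$ such that every element of $\mathcal Z$ that is deep at $\theta$ lies in a light zone. If $L(\theta)\le\Lambda$, the zones supplied by Lemma A.2(c) are light, so $\theta\in K$. If $\theta\in K$, no data point outside $E$ is deep at $\theta$. By Lemma A.2(b), the corrected sum associated with each $\Gamma\in\mathcal C(\theta)$ then equals $\sum_{z\in\mathcal D\setminus E}t_\Gamma(z)$. Using these sums in (2) gives validity throughout $K$. ∎

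*Proof of Theorem 4.1.* We use the smallest of three constructions.

- Take the least admissible $m\ge2\bar R$. All scales are then at least $1$, and no point is deep. The whole-shell sums form an additive summary of $\tilde O(R^{d-1})$ bits that is valid on $\Theta$. This also covers $d=1$.
- If $d\ge2$ and $R\ge N^{1/d}$, take the least admissible $m\ge N^{1/d}$. Theorems C.2 and C.3 give the middle terms of $S_{\rm mer}$ and $S_{\rm add}$. If $R<N^{1/d}$, those terms are at least $R^{d-1}$ and are not needed.
- Store the first $N$ power sums of all rounded points, in a prime field of order greater than $N$ and $|\mathcal Z|$. This is an additive summary of $\tilde O(N)$ bits that determines $L$.

Apply Lemma C.1 and replace $\varepsilon$ by $\varepsilon/C$. ∎

## D Lower Bound Proofs

The case $d=1$ is trivial, so let $d\ge2$. We use integers $m,J\ge1$ and a number of *layers* $Y$. Take $Y=1$ for one-pass summaries and $Y=J^2$ for additive summaries. We assume
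$$YJ^{d-2}\le m,\qquad mJ^2\le c_1R,\qquad m\le c_1N^{1/d}.\tag{D.1}$$
The constants are chosen in this order: a large $C_0$, a large $G$, a large integer $w$, and a small $c_1$. Unnamed constants may depend on $d$, $C_0$ and $G$, but not on $w$ or $c_1$.

**One grid.** Let $\mathcal A=\{1/m,2/m,\dots,1\}^{d-1}$. Write vectors in $\mathbb R^{d-1}$ as $a=(a',a_*)\in\mathbb R^{d-2}\times\mathbb R$. For $q=(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$ and $b\in\mathbb R^{\mathcal A}$, put
$$f_b(q)=\sum_{a\in\mathcal A}b(a)\,\ell'(s+\xi\cdot a).$$
Let
$$Q=\big\{|s|\le C_0m,\ \ \xi'\in[0,7m]^{d-2},\ \ \xi_*\in[20dm,(20d+7)m]\big\},$$
and let $Q^+$ be the set of points within distance $m$ of $Q$. On $Q^+$, consecutive values of $a_*$ change $s+\xi\cdot a$ by at least $1$. The derivatives $\ell^{(k)}$ with $k\ge2$ decay exponentially in both directions, so
$$\sum_{a\in\mathcal A}|\ell^{(k)}(s+\xi\cdot a)|\le Cm^{d-2}\qquad(q\in Q^+,\ 2\le k\le d+2).\tag{D.2}$$

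**Lemma D.1.** *For a suitable $C_0=C_0(d)$, there is $c_0=c_0(d)>0$ such that the average of $f_b^2$ over $Q$ is at least $c_0|b|^2/m$ for all $b$.*

*Proof.* Take $C_0\ge54d$, so that $|\xi\cdot a|\le C_0m/2$ on $Q$. The logistic density $\ell''$ has Fourier transform $\pi\omega/\sinh\pi\omega$. Hence
$$H(\omega,\xi):=\int e^{-\mathrm i\omega s}\,\partial_sf_b(s,\xi)\,ds=\frac{\pi\omega}{\sinh\pi\omega}\sum_ab(a)e^{\mathrm i\omega\xi\cdot a}.$$
For $\omega\in[1,2]$, the sum has period $2\pi m/\omega\in[\pi m,7m]$ in each coordinate of $\xi$. Parseval's identity on one period cube shows that the average of $|H|^2$, over $\omega\in[1,2]$ and the range of $\xi$ in $Q$, is at least $c(d)|b|^2$.

Insert the cutoff $\chi(s)=\min\{1,(C_0m-|s|)_+\}$ into the integral. This changes $H$ by at most $2m^{(d-1)/2}e^{1-C_0m/2}|b|$. For large $C_0$ the change is at most $\frac12\sqrt{c(d)}\,|b|$, for every $m\ge1$.

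After integration by parts, the modified integral is $\int(\mathrm i\omega\chi-\chi')e^{-\mathrm i\omega s}f_b\,ds$. By Plancherel's theorem, the integral of its squared modulus over $\omega\in[1,2]$ is at most $C\int_{|s|\le C_0m}f_b^2\,ds$. Average over $\xi$ and divide by $2C_0m$. ∎

A *pattern* is a family $b=(b_j)$ with $b_j\in\{0,1\}^{\mathcal A}$, indexed by $j\in\{1,\dots,J\}^{d-2}$. For $d=2$ there is a single index $j$. A pattern has $n=J^{d-2}m^{d-1}$ bits.

**Lemma D.2.** *There is a set $\mathcal B$ of at least $\frac12e^{n/8}$ patterns such that any distinct $b,\bar b\in\mathcal B$ differ in at least $n/4$ bits and satisfy*
$$\operatorname*{avg}_{j}\ \operatorname*{avg}_{q\in Q}\ \sup_{|\tilde q-q|\le1}|\nabla f_{b_j-\bar b_j}(\tilde q)|^2\le Cm^{d-2}.\tag{D.3}$$

*Proof.* Draw $b$ uniformly. By independence and (D.2), every partial derivative of $f_{b_j-1/2}$ of order between $1$ and $d+1$ has second moment at most $Cm^{d-2}$ at each point of $Q^+$. By Sobolev's inequality, the supremum of $|\nabla f|^2$ on a unit ball is at most $C$ times the sum of the squared $L^2$ norms of these derivatives on the ball.

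Markov's inequality now shows that at least half of all patterns satisfy (D.3) with $b_j-\frac12$ in place of $b_j-\bar b_j$. Any two such patterns satisfy (D.3), with a larger constant. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}$ of all patterns. Choose $\mathcal B$ greedily. ∎

**Placing the grids.** For a layer $i\in\{1,\dots,Y\}$, an index $j$, and $a\in[0,1]^{d-1}$, define
$$z(i,j,a)=\tau\Big(1,\ \frac{Gj+a'}{J},\ \frac{G(|j|^2+i)+2j\cdot a'+a_*}{J^2}\Big).$$
Here $\tau=\tau(d,G)$ is small enough that all these vectors have norm at most $\frac12$. The *local coordinates* $q=(s,\xi)$ at $(i,j)$ are defined by the invertible linear map
$$\theta=\tau^{-1}\big(s-G\xi'\cdot j+G\xi_*(|j|^2-i),\ \ J(\xi'-2\xi_*j),\ \ J^2\xi_*\big).$$
Thus $|\theta|\le CJ^2|q|$ and $\partial_s=\tau^{-1}\partial_{\theta_1}$. Expanding the inner product gives
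$$z(\tilde\imath,\tilde\jmath,a)\cdot\theta=s+\xi\cdot a+(G\xi'+2\xi_*a')\cdot(\tilde\jmath-j)+G\xi_*\big(|\tilde\jmath-j|^2+\tilde\imath-i\big).\tag{D.4}$$

On the grid $(i,j)$ itself, the margin is $s+\xi\cdot a$. Taking $a=0$ and the coordinate vectors shows that each local coordinate has the form $q_l=\nu_l\cdot\theta$ with $|\nu_l|\le1$.

Now let $\tilde\imath\ge i$ and $(\tilde\imath,\tilde\jmath)\ne(i,j)$. The integer $k=|\tilde\jmath-j|^2+\tilde\imath-i$ is at least $\max\{1,|\tilde\jmath-j|\}$. On $Q^+$ we have $\xi_*-|\xi'|\ge2m$, so (D.4) is at least $(2G-C(d,C_0))mk$. We fix $G$ so large that
$$z(\tilde\imath,\tilde\jmath,a)\cdot\theta\ge Gm\ \text{ on }Q^+,\qquad \gamma:=\sup_{m\ge1}m^de^{-Gm}\le\min\big\{1,\sqrt{c_0/24}\big\}.\tag{D.5}$$

**The data sets.** For $\mathbf b=(b^1,\dots,b^Y)\in\mathcal B^Y$, let $A_i(\mathbf b)$ contain $w$ copies of $z(\tilde\imath,j,a)$ whenever $\tilde\imath\ge i$ and $b^{\tilde\imath}_j(a)=1$. By (D.1) this gives at most $wm^d$ points. Pad with zero vectors to exactly that length. Put
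$$\kappa=wm^{d-2},\qquad N_0=wm^d+m^2J^4/\sigma_0^2,\qquad N_1=\lceil C_1N_0\rceil,$$
where $C_1$ is a large constant, independent of $w$, fixed below.

Let $z_\circ$ be a point of $(NR)^{-3}\mathbb Z^d$ in the unit ball. The *continuation* $B(i,j,z_\circ)$ consists of:

- $wm^d$ copies of each of the $2d$ *pins* $\pm\nu_l/m$, for the local coordinates at $(i,j)$;
- $N_1$ copies of $z_\circ$;
- enough zero vectors that $A_i(\mathbf b)$ followed by $B(i,j,z_\circ)$ has $N$ points.

Before this last padding there are at most $CN_0$ points, and $CN_0\le N$ by (D.1) and $R\le\sigma_0\sqrt{2N}$.

Every such data set has radius $R$. To see this, drop the zero vectors, which only add a constant to $V$. Then $V(\theta_{\rm MAP})\le V(0)\le CN_0$. The prior term gives $|\theta_{\rm MAP}|^2\le C\sigma_0^2N_0$. Since $\ell(s)+\ell(-s)\ge|s|$, the pins give $wm^{d-1}|q_{\rm MAP}|\le CN_0$. Use the latter bound if $wm^d\ge N_0/2$, and the former otherwise. In both cases $|\theta_{\rm MAP}|\le CmJ^2\le R$.

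Finally, define the *typical set* of a data set by
$$\Omega(\mathcal D)=\big\{\theta:\ (\theta-\theta_{\rm MAP})\cdot\nabla V(\theta)\le20d,\quad(\partial_{\theta_1}V(\theta))^2\le20\,\mathbb E_{\pi_{\mathcal D}}\partial_{\theta_1}^2V\big\}.$$
The first quantity is nonnegative by convexity and has mean $d$ by (C.1). Integration by parts also gives $\mathbb E(\partial_{\theta_1}V)^2=\mathbb E\,\partial_{\theta_1}^2V$. Markov's inequality yields $\pi_{\mathcal D}(\Omega(\mathcal D))\ge0.9$.

**Lemma D.3.** *If $\mathbf b,\bar{\mathbf b}\in\mathcal B^Y$ and $b^i\ne\bar b^i$, then for some continuation $B=B(i,j,z_\circ)$, the data sets $\mathcal D=(A_i(\mathbf b),B)$ and $\bar{\mathcal D}=(A_i(\bar{\mathbf b}),B)$ have disjoint typical sets.*

*Proof.* Suppose the typical sets meet for every continuation. Fix $j$ and $q\in Q$, and let $\theta$ be the parameter with local coordinates $q$ at $(i,j)$. Write $V,\bar V$ for the two potentials and $f=f_{b^i_j-\bar b^i_j}$.

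*Step 1: steering the posterior to $q$.* Let $g$ be the $\theta$-gradient, at this parameter, of all terms of $V$ other than the copies of $z_\circ$. These terms are as follows:

- the grid $(i,j)$ has at most $wm^{d-1}$ points, with margins $O(m)$;
- the other grids have at most $wm^d$ points, with margins at least $Gm$;
- the $2dwm^d$ pins have norm at most $1/m$ and margins $O(1)$;
- the prior has gradient $\theta/\sigma_0^2$, with $|\theta|\le CmJ^2$.

Since $|\ell'(s)|\le\min\{1,e^{-s}\}$ and $\sigma_0,\kappa\ge1$, we obtain
$$|g\cdot\theta|\le CN_0,\qquad|g|\le C\big(wm^{d-1}+mJ^2/\sigma_0^2\big)\le C\sqrt{\kappa N_0}\le CN_0 .$$
Fix $C_1$ so that $|g\cdot\theta|\le N_1/4$ and $|g|\le N_1/8$. The function $\beta\mapsto-\beta\ell'(\beta\,g\cdot\theta/N_1)$ is below $1$ at $\beta=1$, and is at least $4/(1+e)>1$ at $\beta=4$. So it equals $1$ for some $\beta\in[1,4]$. For that $\beta$, the gradient of $N_1$ copies of $\beta g/N_1$ cancels $g$ exactly.

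Let $z_\circ$ be the lattice point nearest to $\beta g/N_1$. The map $z\mapsto\ell'(z\cdot\theta)z$ is $(1+R)$-Lipschitz on the unit ball. Hence
$$|\nabla_qV(q)|\le CJ^2N(1+R)(NR)^{-3}\le1,\qquad N_1|z_\circ|^2\le C\kappa .$$

*Step 2: locating a common typical point.* Within distance $m$ of $Q^+$, the pins alone have $q$-Hessian at least $c\kappa I$, and all other terms are convex. Integrating the Hessian along a segment shows that, if either $\tilde q$ or $q_{\rm MAP}$ lies in $Q^+$,
$$(\tilde q-q_{\rm MAP})\cdot\nabla_qV(\tilde q)\ge c\kappa\,|\tilde q-q_{\rm MAP}|\,\min\{|\tilde q-q_{\rm MAP}|,m\}.\tag{D.6}$$
The same holds for $\bar V$ and its mode. The left side is unchanged by linear changes of coordinates.

Let $q^\circ$ be the local coordinates of a common typical point, and recall that $\kappa\ge w$ is large. Applying (D.6) at $q$ gives $|q-q_{\rm MAP}|\le C/\kappa$. Applying it at $q^\circ$ then gives $|q^\circ-q_{\rm MAP}|\le C/\sqrt\kappa$. Applying it to $\bar V$ at $q^\circ$ gives the same bound for the mode of $\bar V$. So $q^\circ$ and both modes lie within $Cw^{-1/2}\le\frac12$ of $q$.

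*Step 3: comparing scores.* The prior, the pins and the copies of $z_\circ$ contribute at most $C\kappa$ to $\partial_s^2V$ everywhere. The grids contribute at most $C\kappa$ on $Q^+$, by (D.2) and (D.5), and at most $wm^d$ elsewhere. A point outside $Q^+$ is at distance at least $m/2$ from the mode. By (C.1) and (D.6), such points have posterior probability at most $C/(\kappa m^2)=C/(wm^d)$.

Therefore $\mathbb E\,\partial_s^2V\le C\kappa$, and likewise for $\bar V$ under its own posterior. Typicality of $q^\circ$ gives $|\partial_s(V-\bar V)(q^\circ)|\le C\sqrt\kappa$. By (D.4) and (D.5), this derivative is within $w\gamma$ of $wf(q^\circ)$. It follows that
$$|f(q)|\le Cw^{-1/2}m^{d/2-1}+\gamma+Cw^{-1/2}\sup_{|\tilde q-q|\le1}|\nabla f(\tilde q)|.$$

*Step 4: averaging.* The last inequality holds for every $j$ and every $q\in Q$. Square it and average. The patterns differ in at least $m^{d-1}/4$ bits per grid on average, so Lemmas D.1 and D.2 give
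$$\tfrac14c_0m^{d-2}\le Cw^{-1}m^{d-2}+3\gamma^2\le\big(Cw^{-1}+\tfrac18c_0\big)m^{d-2}.$$
This is false for large $w$. ∎

*Proof of Theorem 4.2.* Suppose an $S$-bit summary samples the posterior. On each data set constructed above, its output lies in the typical set with probability at least $0.9-\frac13>0.56$.

Run $k=\lceil C\log(NR)\rceil$ independent copies. Call $\mathbf b$ *good* if, for every $(i,j,z_\circ)$, more than half of the copies output a typical point on the data set $(A_i(\mathbf b),B(i,j,z_\circ))$. There are at most $m(CNR)^{3d}$ such triples. By Hoeffding's inequality and a union bound, each $\mathbf b$ is good with probability at least $\frac12$. Fix all random bits so that at least half of $\mathcal B^Y$ is good.

We claim that distinct good sequences $\mathbf b,\bar{\mathbf b}$ give different $k$-tuples of summaries of $A_1(\mathbf b)$ and $A_1(\bar{\mathbf b})$. Suppose not, and let $i$ be the first layer in which the sequences differ. In the one-pass case, $i=1$. In the additive case, replacing the common layers before $i$ by zero vectors changes both sums by the same amount. Either way, $A_i(\mathbf b)$ and $A_i(\bar{\mathbf b})$ have the same summaries.

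Each copy then gives the same output for both after any continuation. Two strict majorities intersect, so the two typical sets meet for every $B(i,j,z_\circ)$. This contradicts Lemma D.3 and proves the claim. Therefore
$$2^{kS}\ge\tfrac12\big(\tfrac12e^{n/8}\big)^Y,$$
and $S\ge c\,YJ^{d-2}m^{d-1}/\log(NR)$ once $m$ exceeds a constant.

It remains to choose the parameters. From here on, constants may also depend on $w$ and $c_1$, which depend only on $d$. Take $m=\lfloor c_1\min\{R,N^{1/d}\}\rfloor$. If $m$ is below a constant, then $S_{\rm mer}$ and $S_{\rm add}$ are bounded and there is nothing to prove. Otherwise let $J\ge1$ be the largest integer satisfying (D.1).

If $R\le N^{1/d}$, then $YJ^{d-2}m^{d-1}\ge cR^{d-1}$. If $R>N^{1/d}$, then $m\ge cN^{1/d}$, and $J+1$ violates one of the first two constraints in (D.1). If it violates the first, then $YJ^{d-2}m^{d-1}\ge cm^d\ge cN$. If it violates the second, then $J^2\ge cR/m$, and
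$$YJ^{d-2}m^{d-1}\ge\begin{cases}cR^{d/2-1}N^{1/2}&\text{for }Y=1,\\[2pt] cR^{d/2}N^{1/2-1/d}&\text{for }Y=J^2.\end{cases}$$
In every case the product is at least $cS_{\rm mer}$ for one-pass summaries and at least $cS_{\rm add}$ for additive summaries. ∎
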